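# The Exact Dynamic Range of Efficient Noise-Resilient Unlimited Sampling with Gaussian Matrices, Assuming Circular LWE

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how large a sparse signal can be and still be recovered in polynomial time from noisy Gaussian modulo measurements. Consider $m=n^{O(1)}$ measurements of an $s$-sparse vector in $\mathbb R^n$, with $s\ge\ln n$. They are corrupted by Gaussian noise of any fixed positive variance and by a worst-case perturbation of root-mean-square size $\epsilon$. Let $\Lambda=\min\{m/s,\epsilon^{-2}\}$, and suppose that $\ln\Lambda\ge(\ln\ln n)^9$. In units of the converter range, the amplitude threshold for uniform recovery is $\sqrt{\ln\Lambda}/(2\pi)$. Below it, two hard-thresholding steps recover every signal. Above it, no efficient decoder uniformly improves on the zero estimate by a constant factor, provided that circular learning with errors (LWE) is exponentially hard. Exponential hardness of ordinary LWE gives the same limit up to a factor $O(\ln\ln n)$. In contrast, exhaustive search handles amplitudes exponential in $m/s$.**

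***Index Terms*—Modulo compressed sensing, noise resilience, computational threshold, learning with errors**

## I. Introduction

A self-reset analog-to-digital converter (ADC) avoids clipping by recording its input modulo a fixed range [2]. In compressed sensing, this leads to the recovery of an $s$-sparse vector $x\in\mathbb R^n$ from a noisy version of $Ax$ modulo 1. If $A\in\mathbb R^{m\times n}$ has standard Gaussian entries, then $\gamma=\|x\|$ is the typical input amplitude in units of the ADC range. Unlimited sampling aims to make $\gamma$ large. We ask how large it can be when the decoder must be both efficient and resilient to noise.

Early algorithms treated two folding periods [3] or a known signal prior [4], and general noiseless folding was handled by mixed-integer programming [5]. Joseph [1] proposed an iterative hard thresholding algorithm for bounded noise and raised the question of its exact measurement bounds. The condition in [1, Corollary 2] grows linearly with the signal energy, which in our normalization requires $\gamma=O(1)$. This leaves open whether the restriction belongs to that algorithm or to the problem.

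The same model is known in cryptography as continuous LWE. Bruna et al. [6] proved hardness for amplitudes of order $\sqrt n$, and gave a test with cost exponential in $\gamma^2$ for a homogeneous variant. Song et al. [7] transferred the hardness to periodic neurons and showed that it disappears for exponentially small noise. The strongest reductions we know [8], [9] start from a $t$-sparse integer secret and reach amplitudes of order $\sqrt{t\ln n}$, where $t$ must tend to infinity. They therefore give no superpolynomial hardness for $\gamma=O(\sqrt{\ln n})$. We show that the threshold lies in this range, and we locate it.

Our contributions, under the parameter conditions of Sec. III, are as follows.

- *A sharp threshold:* If circular LWE is exponentially hard, efficient uniform recovery ends at
$$\gamma_*=\frac1{2\pi}\sqrt{\ln\Lambda},\qquad \Lambda=\min\{m/s,\ \epsilon^{-2}\},\tag{1}$$
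where $\epsilon$ is the worst-case noise level. Thus amplitude $\gamma$ requires both $m\ge s\,e^{(4\pi^2-o(1))\gamma^2}$ and $\epsilon\le e^{-(2\pi^2-o(1))\gamma^2}$. No polynomial number of measurements relaxes the second requirement.
- *Hardness for a single signal:* The noise limit also holds when the signal is fixed before $A$ is drawn. So does the measurement limit, if $s\le\sqrt n$ and $m/s\ge n^{\Omega(1)}$.
- *Necessity of the energy condition:* If ordinary LWE is exponentially hard, the linear dependence on energy in [1] is necessary up to a factor $O((\ln\ln n)^4)$, for every efficient decoder that tolerates a constant worst-case noise level.

The achievability proof is short and adapts a known idea. The main work is the converse. Earlier reductions make every relevant matrix entry almost uniform modulo 1, and pay for this $t$ times. We instead reproduce the nonuniformity by a signed mixture, whose terms we generate by computing on an encrypted key.

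## II. Noisy Modulo Compressed Sensing

Let $\mathcal M$ reduce each entry modulo 1 to $[-1/2,1/2)$, which we identify with $\mathbb T=\mathbb R/\mathbb Z$. We observe
$$y=\mathcal M(Ax+w+\eta).\tag{2}$$
Here $A$ has independent $\mathcal N(0,1)$ entries and rows $a_i^\top$, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. We call $x$ and $\eta$ *admissible* if
$$\|x\|_0\le s,\qquad \|x\|\le\gamma,\qquad\|\eta\|\le\epsilon\sqrt m.$$
The perturbation $\eta$ may depend on $A$, $x$ and $w$. In [1], the entries of $A$ have variance $1/m$, so the energy bound used there is $\beta=m\gamma^2$.

Let $\mathcal I$ be the set of folded measurements. Our algorithm uses no information about $\mathcal I$, and our lower bounds allow the decoder to know $|\mathcal I|$. This covers two of the three scenarios in [1].

Let $\mathcal P_s$ keep the $s$ entries of largest magnitude. Starting from $x^{(0)}=0$, we take two steps of
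$$x^{(i+1)}=\mathcal P_s\left(x^{(i)}+\frac{A^\top\sin\big(2\pi(y-Ax^{(i)})\big)}{2\pi\,\mathbf 1^\top\cos\big(2\pi(y-Ax^{(i)})\big)}\right),\tag{3}$$
where sine and cosine act entrywise. This is a thresholded form of the normalized gradient step used for lattice decoding in [10]. It takes $O(mn)$ operations and does not need $\gamma$, $\sigma$ or $\epsilon$.

## III. Theoretical Guarantees

Throughout, $C$ denotes a constant that depends only on $\sigma$ and may change between occurrences.

**Theorem 1.** *Let $n\ge2$, $\gamma\ge1$ and $\theta=\epsilon+\sqrt{s\ln(mn\gamma)/m}$. With probability at least $1-1/n$, the following hold for all admissible $x$ and $\eta$.*

*(a) If $C\theta\gamma e^{2\pi^2\gamma^2}\le1$, then $\|x^{(2)}-x\|\le C\theta$.*

*(b) If $C\theta\le1$, then every maximizer of $\mathbf 1^\top\cos(2\pi(y-Ax'))$ over admissible $x'$ is within distance 1 of $x$.*

*Proof.* See the appendix. □

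By (b), unlimited computation handles a small constant $\epsilon$ and amplitudes up to $e^{\Omega(m/s)}/(mn)$. We show that efficient decoders are nevertheless confined to the exponent in (a).

From now on, $\sigma>0$ and $\delta\in(0,1)$ are fixed, $n\to\infty$, and
$$\ln n\le s\le\min\{m,n\},\quad m\le n^{O(1)},\quad 0\le\epsilon\le1,\quad1\le\gamma\le n.$$
We write $L=\ln\ln n$. An *efficient decoder* is a randomized circuit of size $n^{O(1)}$ that reads $A$, $y$ and $|\mathcal I|$ to $n^{O(1)}$ bits.

**Definition 1** (Success). *A decoder succeeds uniformly if, with probability at least $\delta$ over $A$, $w$ and its coins, its output satisfies*
$$\|\hat x-x\|\le(1-\delta)\gamma\tag{4}$$
*for all admissible $x$ and $\eta$. It succeeds pointwise if, for each admissible $x$, with probability at least $\delta$, (4) holds for all admissible $\eta$.*

The zero estimate already has error at most $\gamma$, so (4) is a weak demand. Uniform success is the form of guarantee given by restricted isometry arguments, and it implies pointwise success.

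To state the assumptions, let $q$ be the least prime above $k^5$, and let the key $\zeta$ be uniform in $\mathbb Z_q^k$. A *discrete Gaussian with parameter $\varsigma$* on a lattice coset has mass proportional to $e^{-\|v\|^2/(2\varsigma^2)}$.

**Assumption 1** (LWE [11]). *For some $c>0$ and all large $k$, no circuit of size $2^{ck}$ distinguishes samples $(p,(\langle p,\zeta\rangle+e)/q)\in\mathbb Z_q^k\times\mathbb T$ from uniform samples with advantage $2^{-ck}$. Here $p$ is uniform and $e\sim\mathcal N(0,k)$.*

A *discrete sample* is $(p,\langle p,\zeta\rangle+e)\in\mathbb Z_q^{k+1}$, where $e$ is a discrete Gaussian on $\mathbb Z$ with parameter $\sqrt k$. Let $G=I_{k+1}\otimes(1,2,\dots,2^{\lceil\log_2q\rceil-1})$, and let $\beta_1,\dots,\beta_K$ be the $K=k\lceil\log_2q\rceil$ bits of $\zeta$. Their Gentry–Sahai–Waters encryptions [12] are
$$C_i=Z_i+\beta_iG,$$
where the columns of the $Z_i$ are independent discrete samples.

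**Assumption 2** (Circular LWE). *For some $c>0$ and all large $k$, no circuit of size $2^{ck}$ finds $\zeta$ with probability $2^{-ck}$ from $C_1,\dots,C_K$ and further discrete samples.*

Assumption 2 says that the bootstrapping key of a standard fully homomorphic encryption scheme does not reveal the secret key. See [13] for this family of assumptions. Unlike ordinary LWE, it is not known to follow from the hardness of worst-case lattice problems. We now state the main result.

**Theorem 2.** *Suppose that Assumption 2 holds and $\gamma\ge L^4$.*

*(a) If $4\pi^2\gamma^2\ge(1+\delta)\ln\epsilon^{-2}$, no efficient decoder succeeds pointwise.*

*(b) If $4\pi^2\gamma^2\ge(1+\delta)\ln(m/s)$, no efficient decoder succeeds uniformly, even for $\epsilon=0$.*

*(c) If the condition of (b) holds, $s\le\sqrt n$ and $\gamma^2\ge\delta\ln n$, no efficient decoder succeeds pointwise, even for $\epsilon=0$.*

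*Proof.* See the appendix. □

When $\gamma^2\ge\delta\ln n$, the proof turns a decoder into an attack of cost $\exp(k^{2/3+o(1)})$. In that range, subexponential hardness with any exponent above $2/3$ suffices.

**Corollary 1.** *Let $\ln\Lambda\ge L^9$. If $\gamma\le(1-\delta)\gamma_*$, then (3) recovers all admissible signals with error $O(\sqrt{\ln n/\Lambda})=o(1)$, with probability at least $1-1/n$. If $\gamma\ge(1+\delta)\gamma_*$ and Assumption 2 holds, no efficient decoder succeeds uniformly.*

*Proof.* In the first case, $\theta=O(\sqrt{\ln n/\Lambda})$ and $\theta\gamma e^{2\pi^2\gamma^2}=O(\Lambda^{-\delta/2}\ln n)\to0$, so Theorem 1 applies. In the second case, $\gamma\ge L^4$ for large $n$. Apply part (a) or (b) of Theorem 2, according to which term attains the minimum in (1). □

Circularity can be removed at the cost of a doubly logarithmic factor.

**Theorem 3.** *Suppose that Assumption 1 holds. If $\gamma^2\ge L^2(L^2+\ln\epsilon^{-2})$, no efficient decoder succeeds pointwise. If $\gamma^2\ge L^2(L^2+\ln(m/s))$, none succeeds uniformly, even for $\epsilon=0$.*

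*Proof.* See the appendix. □

This applies to the bounded-noise model of [1].

**Corollary 2.** *Suppose that Assumption 1 holds, and fix $\epsilon_0\in(0,1)$. Suppose that, for each admissible $x$, with probability at least $\delta$, an efficient decoder attains (4) from $\mathcal M(Ax+w')$ for all $\|w'\|\le\epsilon_0\sqrt m$. Then $\gamma<2L^2$ for large $n$. Equivalently,*
$$m>\frac{\beta}{4(\ln\ln n)^4}.$$

*Proof.* Take $\sigma=\epsilon=\epsilon_0/3$. With probability $1-o(1)$, we have $\|w+\eta\|\le\epsilon_0\sqrt m$ for all admissible $\eta$. Apply Theorem 3 with $\delta/2$ in place of $\delta$. □

## IV. Conclusion

Under circular LWE, the amplitude that efficient decoders can uniformly recover from noisy Gaussian modulo measurements is given by (1). Doubling it requires raising both the oversampling ratio and the inverse noise level to the fourth power.

The results are asymptotic. They concern Gaussian matrices without knowledge of $\mathcal I$ itself, and the converse uses a Gaussian noise component of fixed positive variance. We have not obtained the exact constant from ordinary LWE, nor Theorem 2(c) for $s>\sqrt n$.

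## Appendix

### A. Proof of Theorem 1

We may assume $\theta\le1$. Put $\rho(h)=e^{-2\pi^2(\|h\|^2+\sigma^2)}$. We claim that, with probability at least $1-1/n$,
$$\begin{aligned}\Big|\tfrac1m\textstyle\sum_i\cos2\pi(a_i^\top h+w_i+\eta_i)-\rho(h)\Big|&\le C\theta,\\ \Big|\tfrac1m\textstyle\sum_i(a_i^\top v)\sin2\pi(a_i^\top h+w_i+\eta_i)-2\pi\rho(h)h^\top v\Big|&\le C\theta\end{aligned}\tag{5}$$
for all admissible $\eta$ and all $2s$-sparse $h,v$ with $\|h\|\le2\gamma$ and $\|v\|\le1$.

The Gaussian singular value bound and a union bound give $\|Av\|\le C\sqrt m\|v\|$ for all $2s$-sparse $v$, except with probability $1/(2n)$. On this event, Cauchy–Schwarz shows that removing $\eta$ changes each average by at most $C\epsilon$. It also shows that the averages are $C$-Lipschitz in $(h,v)$ on fixed supports.

For $\eta=0$, the subtracted terms in (5) are the expectations, by Gaussian integration by parts, and they are also $C$-Lipschitz. The summands have bounded sub-Gaussian norm. A union bound over $1/m$-nets of total size $(mn\gamma)^{O(s)}$ proves the claim.

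Let $h=x-x^{(i)}$, and let $\tilde x$ be the argument of $\mathcal P_s$ in (3). If $C\theta\le\rho(h)/2$, then (5) gives $|v^\top(\tilde x-x)|\le C\theta(1+\|h\|)/\rho(h)$. On the union $S$ of the supports of $x$ and $x^{(i+1)}$, the vector $x^{(i+1)}$ is a best $s$-term approximation of $\tilde x_S$. Hence
$$\|x^{(i+1)}-x\|\le2\|\tilde x_S-x\|\le C\theta(1+\|h\|)/\rho(h).$$
Under the hypothesis of (a), the first step gives error at most 1, and the second gives error at most $C\theta$.

For (b), comparing the maximizer $x'$ with $x$ gives $\rho(x-x')\ge\rho(0)-2C\theta$. For small enough $\theta$, this forces $\|x-x'\|\le1$. □

### B. Generating tables from an encrypted key

We need three lemmas for the converse. Let $g_\varsigma$ be the density of $\mathcal N(0,\varsigma^2)$ modulo 1. With $\chi_\ell(u)=e^{2\pi\mathrm i\ell u}$,
$$g_\varsigma=\sum_{\ell\in\mathbb Z}e^{-2\pi^2\ell^2\varsigma^2}\chi_\ell.$$
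Put $\phi=g_\sigma$ and $\psi=g_{\sigma/\sqrt2}$. Both are bounded above and away from zero, and $\phi=\psi*\psi$.

Distances between laws are in total variation. We describe the reductions over the reals. Their explicit densities can be sampled to polynomially many bits with exponentially small error.

Fix *hidden indices* $j_1,\dots,j_t\in[N]$. For $T\subseteq[t]$, a *$T$-sample* is a table of independent uniform entries $U_{b,j}\in\mathbb T$, for $b\in T$ and $j\in[N]$, together with
$$\sum_{b\in T}U_{b,j_b}+\xi,$$
where $\xi\sim\psi$ is independent of the table.

The first lemma combines polynomial secret sharing [14], homomorphic table lookup [15], and the Gaussian randomization used for circuit privacy in [16].

Let $k=rk'$ and $r\le t\le k$, and identify $[N]$ with $\mathbb Z_q^{k'}$. Split $\zeta$ into $r$ pieces $\zeta_0,\dots,\zeta_{r-1}$ of length $k'$, and set
$$j_b=\sum_{i<r}b^i\zeta_i.\tag{6}$$
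By interpolation, for each $|T|\ge r$ there are known matrices $M_{T,b}$ with $\zeta=\sum_{b\in T}M_{T,b}j_b$.

Let $e_i$ be the vector of errors in $Z_i$. With probability $1-e^{-\Omega(k)}$, all $\|e_i\|\le k^2$.

**Lemma 1.** *Fix $\zeta$ and $C_1,\dots,C_K$ with all $\|e_i\|\le k^2$, and let $|T|\ge r$. From the $C_i$, the integer $\sum_i\|e_i\|^2\le k^6$ and one fresh discrete sample, one can generate a $T$-sample for (6). The time is $(Nk)^{O(1)}$ and the error is at most $(Nk)^{O(1)}e^{-k}$.*

*Proof.* We use the following consequence of [11, Corollary 3.10] and [17, Lemma 3.3]. Suppose that a lattice of dimension at most $k^2$ has a basis of vectors of length at most $\varsigma/\sqrt k$. Let $v$ be a discrete Gaussian with parameter $\varsigma$ on any coset. If $\varsigma\|e\|\le k^3$, then
$$\langle e,v\rangle+\mathcal N(0,k^6)\ \text{ is within }4e^{-k}\text{ of }\ \mathcal N(0,\varsigma^2\|e\|^2+k^6).\tag{7}$$
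Such a $v$ can be sampled efficiently [18, Lemma 2.3].

The lattice $\{v:Gv=0\bmod q\}$ has a basis of vectors of length $O(\sqrt{\ln k})$. In each block, take the shifts of $(2,-1,0,\dots)$ and the binary expansion of $q$.

For $c=(p,c')\in\mathbb Z_q^{k+1}$, write $\mathrm{ph}(c)=c'-\langle p,\zeta\rangle$. For each $b\in T$, draw a uniformly random function $W_b:\mathbb Z_q^{k'}\to\mathbb Z_q$. By (6), $j_b=\sum_i\beta_id_i$ for known vectors $d_i$ depending on $b$. Set $c_j^0=(0,W_b(j))$, and for $i=1,\dots,K$ and all $j$ compute
$$c_j^i=c_j^{i-1}+C_iv_j^i.$$
Here $v_j^i$ is a fresh discrete Gaussian with parameter $k$ on $\{v:Gv=c_{j+d_i}^{i-1}-c_j^{i-1}\bmod q\}$. Then
$$\mathrm{ph}(c_j^i)=\mathrm{ph}(c_{j+\beta_id_i}^{i-1})+\langle e_i,v_j^i\rangle.$$
Thus $\mathrm{ph}(c_0^K)=W_b(j_b)+\sum_i\langle e_i,v_{b,i}\rangle$, where $v_{b,i}$ is the level-$i$ vector at a position determined by $\zeta$.

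Add the vectors $c_0^K$ over $b\in T$, and add the fresh sample, whose error we call $e_0$. The result $(p,c')$ has $p$ uniform and independent of all the $W_b$, $v_{b,i}$ and $e_0$. Form the table
$$U_{b,j}=\big(W_b(j)+\langle p,M_{T,b}j\rangle+\vartheta_{b,j}\big)/q\pmod1,$$
with independent $\vartheta_{b,j}\sim\mathcal N(0,k)$. Modulo 1,
$$\frac{c'}q=\sum_{b\in T}U_{b,j_b}+\frac1q\Big(e_0+\sum_{b,i}\langle e_i,v_{b,i}\rangle-\sum_b\vartheta_{b,j_b}\Big).\tag{8}$$
The bracket has at most $k^3$ terms. Add to $c'$ one independent $\mathcal N(0,k^6)$ variable for each term.

Condition on the $W_b$, and apply (7) to the terms $\langle e_i,v_{b,i}\rangle$ in decreasing order of $i$. Each $v_{b,i}$ is a discrete Gaussian on a coset given the earlier levels, and the Gaussian that replaces it does not depend on that coset. Apply (7) also to $e_0$.

Finally, the entries $U_{b,j}$ are independent, and each is within $e^{-k}$ of uniform. Given the table, the $\vartheta_{b,j_b}$ are independent discrete Gaussians with parameter $\sqrt k$ on cosets of $\mathbb Z$, so (7) applies to them too.

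Up to the stated error, the noise in (8) is now Gaussian and independent of a uniform table. Its variance is known and at most $2k^9/q^2=o(1)$. Add further Gaussian noise to bring it to $\sigma^2/2$. □

### C. From uniform tables to Gaussian tables

In this subsection and the next, put $\tau=\gamma/\sqrt t$ and $\mu=e^{-2\pi^2\tau^2}$, so that $\mu^t=e^{-2\pi^2\gamma^2}$. Assume
$$1\le r\le t\le\ln n,\qquad N\le n^{1/3},\qquad\tau\ge2,\qquad t\mu\to0,\tag{9}$$
and define
$$\varepsilon_1=6^t\mu^{t-r+1},\qquad\varepsilon_2=N3^t\mu^{t-r^2}.$$

Let $P_0$ be the law of a $t\times N$ table $X$ of independent $\mathcal N(0,\tau^2)$ entries and an independent uniform $y\in\mathbb T$. Write $X_b=X_{b,j_b}$ and $z=\sum_bX_b$. A noisy modulo measurement of $z$ has density $\phi(y-z)$ with respect to $P_0$.

**Lemma 2.** *Using at most one $T$-sample with $|T|\ge r$, one can efficiently sample a density $\phi(y-z)+D$ with respect to $P_0$, where $\int D\,dy=0$. Either of the following forms can be obtained, with expectations taken under $P_0$.*

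*(i) $D$ depends only on $X_1,\dots,X_t,y$, and $|D|\le C\varepsilon_1$. For every $w\in\mathbb T$, the function $D(X_1,\dots,X_t,z+w)$ is orthogonal to $1,X_1,\dots,X_t$.*

*(ii) Provided that $r^2\le t$ and $\varepsilon_2\to0$, we have $D=D'+D''$ with $|D'|,|D''|\le C\varepsilon_2$. The function $D'$ depends only on $X_1,\dots,X_t,y$, is symmetric in the $X_b$, and has $\mathbb E[D'\mid z,y]=0$. The function $D''$ depends only on $y$ and the other table entries, and has $\mathbb E[D''\mid y]=0$.*

*Proof.* We expand the target as a signed mixture, in the manner of quasi-probability methods [19], and absorb the signs into the noise.

*Step 1: Four couplings.* Let $\nu$ be the $\mathcal N(0,\tau^2)$ density and $\kappa=3\mu$. Since $|g_\tau-1|\le\kappa$, the function $h=1-(g_\tau-1)/\kappa$ is a density on $\mathbb T$ with $|h-1|\le1$.

Let $B(v)=(1-|v|/K_0)_+/K_0$ with $K_0=\lfloor2\tau\rfloor$. The Fourier transform of this density has a double zero at every nonzero integer. The inequality $1-u\le e^{-2u^2}$ for $u\ge0$ gives
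$$B(v)\le\tfrac2{3\tau}e^{-v^2/(2\tau^2)}\le2\nu(v).$$

Let $\pi_0$ be the law of $(V\bmod1,V)$ for $V\sim\nu$, and set
$$\pi_2=h\otimes\nu,\qquad\pi_1=\frac{\pi_0+\kappa\pi_2}{1+\kappa},\qquad\pi_3=1\otimes\nu+(h-1)\otimes(\nu-B).$$
All four are probability laws on $\mathbb T\times\mathbb R$ with second marginal $\nu$. The first marginals of $\pi_1$ and $\pi_3$ are uniform.

For a word $\omega\in\{0,1,2,3\}^t$, take independent pairs $(U_b,X_b)\sim\pi_{\omega_b}$ and define
$$F_\omega=\mathbb E\Big[\phi\Big(y-\sum_bU_b\Big)\,\Big|\,X_1,\dots,X_t\Big]-1.$$
Then $|F_\omega|\le C$ and $\int F_\omega\,dy=0$.

Write $F_S$ for the word equal to 1 on $S$ and 2 elsewhere, and $F_S'$ for the word equal to 1 on $S$ and 3 elsewhere. Since $\pi_0=(1+\kappa)\pi_1-\kappa\pi_2$,
$$\phi(y-z)=1+\sum_{S\subseteq[t]}c_SF_S,\qquad c_S=(1+\kappa)^{|S|}(-\kappa)^{t-|S|}.\tag{10}$$
By (9), $c_{[t]}\to1$ and $\sum_{S\ne[t]}|c_S|\to0$. Also, $\sum_{|S|<r}|c_S|\le\varepsilon_1$.

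*Step 2: Sampling signed terms.* Let $\omega\in\{1,2,3\}^t$, and take a $T$-sample with $T=\{b:\omega_b\ne2\}$. For $b\in T$, draw every $X_{b,j}$ from the conditional law of $\pi_{\omega_b}$ given $U_{b,j}$. For $b\notin T$, draw every $X_{b,j}$ from $\nu$, and add an independent variable of density $h$ to the sum. This does not use the hidden indices.

Next, add to the sum a variable of density $1+\alpha(\psi-1)$, and call the result $y$. Then $(X,y)$ has density $1+\alpha F_\omega$. With $\psi_-=\min\psi$ and $\psi_+=\max\psi$, this is possible if $|\alpha|\le1/\psi_+$ or $0\le\alpha\le1/(1-\psi_-)$.

To realize a term $cF_\omega$ in a mixture, select it with probability $p$ and use $\alpha=c/p$. Take $p=1-\psi_-/2$ for the leading term $c_{[t]}F_{[t]}$, and $p=|c|\psi_+$ for every other term. If the other coefficients have total magnitude $o(1)$, a probability $p_0\ge\psi_-/4$ remains.

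With that probability, output a sample of density $1+H/p_0$. Here $H$ may be any explicit function of $(X,y)$ with $\int H\,dy=0$ and $\sup|H|=o(1)$, so rejection sampling applies. This adds $H$ to the mixture density.

*Step 3: Form (i).* In (10), replace $F_S$ by $F_S'$ whenever $|S|<r$, and take $H=0$. The new terms need only $[t]$-samples. We obtain
$$D=\sum_{|S|<r}c_S(F_S'-F_S),$$
which is bounded by $C\varepsilon_1$.

Expand $\phi$ in its Fourier series. The inner products of $F_\omega(X_1,\dots,X_t,z+w)$ with $1$ and with each $X_b$ are then determined by the integrals of $\chi_\ell(v-u)$ and $v\chi_\ell(v-u)$ against the laws $\pi_{\omega_b}(du,dv)$.

These integrals agree for $\pi_2$ and $\pi_3$, because $\pi_2-\pi_3=(h-1)\otimes B$. For $\ell=0$, use $\int(h-1)=0$. For $\ell\ne0$, use the double zeros of the transform of $B$. This proves the orthogonality.

*Step 4: Form (ii).* Let $\mu_\ell=\mu^{\ell^2}$ and $\hat\phi_\ell=e^{-2\pi^2\ell^2\sigma^2}$. For $\ell\ne0$, we have $-\kappa\int h\chi_\ell=\mu_\ell$. Therefore
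$$c_SF_S=\sum_{\ell\ne0}\hat\phi_\ell\,\chi_\ell(-y)\,\mu_\ell^{t-|S|}\prod_{b\in S}(\chi_\ell(X_b)-\mu_\ell).$$
The sum of these terms over $|S|<r$ is
$$\Omega=\sum_{\ell\ne0}\hat\phi_\ell\,\chi_\ell(-y)\sum_{J\subseteq S,\ |S|<r}(-1)^{|S\setminus J|}\mu_\ell^{t-|J|}\chi_\ell\Big(\sum_{b\in J}X_b\Big).$$
We imitate it by a function of a single entry:
$$f(v,y)=\frac1t\sum_{\ell\ne0}\hat\phi_\ell\,\chi_\ell(-y)\sum_{J\subseteq S,\ |S|<r}(-1)^{|S\setminus J|}\mu_\ell^{t-|J|^2}\chi_\ell(|J|v).$$
Both $|\Omega|$ and $t|f|$ are at most $C3^t\mu^{t-r^2}$.

Let $i=|J|$. Given $z$, the variables $\sum_{b\in J}X_b$ and $iX_1$ are Gaussian with the same mean $iz/t$. Their variances are $\tau^2(i-i^2/t)$ and $\tau^2(i^2-i^2/t)$. The powers of $\mu_\ell$ compensate exactly for this difference, so
$$\mathbb E[\Omega\mid z,y]=\mathbb E\Big[\sum_bf(X_b,y)\,\Big|\,z,y\Big].$$

Put $\bar f(y)=\int f(v,y)\nu(v)\,dv$. Omit the terms with $|S|<r$ from (10), and add
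$$H=t\bar f(y)+\sum_{b,j}\big(f(X_{b,j},y)-\bar f(y)\big).$$
This function is bounded by $C\varepsilon_2$ and does not involve the hidden indices. The result has form (ii), with
$$D'=\sum_bf(X_b,y)-\Omega,\qquad D''=\sum_b\sum_{j\ne j_b}\big(f(X_{b,j},y)-\bar f(y)\big).\qquad\square$$

### D. Using a decoder to find the hidden indices

**Lemma 3.** *Assume (9) and one of the following.*

*(a) An efficient decoder succeeds pointwise, and $\varepsilon_1=o(\epsilon)$.*

*(b) An efficient decoder succeeds uniformly, and $t^2\varepsilon_1^2m/s\to0$.*

*(c) An efficient decoder succeeds pointwise, $s\le\sqrt n$, $r^2\le t$, and $t^3N^2\varepsilon_2^2m/s\to0$.*

*Then an efficient procedure, using at most $m$ $T$-samples with $|T|\ge r$, outputs $\lceil\delta t\rceil$ pairs $(b,j)$ with distinct $b$. For every choice of hidden indices, all these pairs satisfy $j=j_b$ with probability at least $n^{-O(1)}$.*

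*Proof.* Let $d=\lfloor s/t\rfloor\ge s/(2t)$. Below, we choose a random matrix $R$ with orthonormal $d$-sparse columns $R_{b,j}\in\mathbb R^n$. Convert each of $m$ independent outputs $(X,y)$ of Lemma 2 into $(a,y)$, where
$$a=RX/\tau+(I-RR^\top)a',\qquad a'\sim\mathcal N(0,I),$$
and $X$ is read as a vector.

Since $\int D\,dy=0$, the resulting matrix $A$ is exactly Gaussian and independent of $R$. The signal
$$x=\tau\sum_bR_{b,j_b}$$
is $s$-sparse, has norm $\gamma$, and satisfies $a^\top x=z$. We first show that the decoder attains (4) with probability at least $\delta-o(1)$. Noise of density $\phi$ is always regarded as the reduction of real Gaussian noise.

We use two standard facts. Suppose that, given $R$, the samples are independent with density $1+\Delta_R$ relative to a law $P$. By Cauchy–Schwarz, the squared distance of their mixture from $P^{\otimes m}$ is at most
$$\mathbb E\exp\big(m\langle\Delta_R,\Delta_{R'}\rangle_P\big)-1,\tag{11}$$
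where $R'$ is an independent copy of $R$.

Second, let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $O$. The Hermite expansion gives
$$|\mathbb EF(Y)F(Y')|\le\|O\|_{\rm op}^{\,i}\,\mathbb EF(Y)^2\tag{12}$$
whenever $F$ is orthogonal to all polynomials of degree less than $i$.

For cases (a) and (b), give different blocks $b$ disjoint coordinates. If $d\ge N$, let the columns of a block be a uniformly random orthonormal family on $d$ fixed coordinates. If $d<N$, let them be independent uniform unit vectors on $N$ fixed disjoint sets of $d$ coordinates. This uses at most $\max\{s,tN^2\}\le n$ coordinates. In both cases, use form (i).

*Case (a).* Given $a$ and $R$, the density of $\mathcal M(y-z)$ differs from $\phi$ by at most $C\varepsilon_1$. Couple the two laws by their quantiles on $[-1/2,1/2)$. Since $\phi$ is bounded below, we can write $\mathcal M(y-z)=w+\eta$, where $w\sim\phi$ is independent of $(a,R)$ and $|\eta|\le C\varepsilon_1\le\epsilon$. The data thus follow (2) with an admissible perturbation.

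*Case (b).* Put $w=y-z$ modulo 1. Relative to $P=\mathcal N(0,I)\otimes\phi$, the pair $(a,w)$ has density $1+\Delta_R$, where $\Delta_R=D(X_1,\dots,X_t,z+w)/\phi(w)$.

The relevant cross-covariance is diagonal, with independent entries $\rho_b=\langle R_{b,j_b},R'_{b,j_b}\rangle$. Applying (12) with $i=2$ for each $w$ gives
$$\langle\Delta_R,\Delta_{R'}\rangle_P\le C\varepsilon_1^2\sum_b\rho_b^2.$$
The even moments of $\rho_b$ are at most those of $\mathcal N(0,1/d)$. Hence (11) is at most
$$(1-2Cm\varepsilon_1^2/d)^{-t/2}-1=o(1).$$
So $(A,w)$ is within $o(1)$ of its law in (2). The event of uniform success depends only on $(A,w)$ and the coins. It therefore has probability at least $\delta-o(1)$, and it covers our $x$.

*Case (c).* Let the columns of $R$ be the normalized indicators of $tN$ uniformly random disjoint sets of size $d$. These fit because $sN\le n$. Use form (ii), and condition on $x$.

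The sets at the hidden indices now form a uniform partition of the support of $x$. Independently, the other sets are uniform disjoint sets outside that support. Let $P$ be the law of one measurement of $x$ with $\eta=0$. Then $\Delta_R=(D'+D'')/\phi(y-z)$.

Under $P$, given $(z,y)$, the part of $a$ orthogonal to $x$ is standard Gaussian. Its parts inside and outside the support are independent. Since $D'$ and $D''$ are conditionally centered, their cross terms in (11) vanish.

Given $(z,y)$, the function $D'$ depends only on $Y=((X_b-z/t)/\tau)_b$, a standard Gaussian vector in $\mathbf 1^\perp\subset\mathbb R^t$. Its linear component is a permutation-invariant vector in $\mathbf 1^\perp$, and is therefore zero. The cross-covariance of $Y$ and $Y'$ has entries
$$O_{bb'}=\langle R_{b,j_b},R'_{b',j_{b'}}\rangle-1/t.$$

For $D''$, the cross-covariance has nonnegative entries with sum $Q/d$. Here $Q$ counts the coordinates outside the support of $x$ that are used by both $R$ and $R'$.

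Apply (12) with $i=2$ to $D'$ and with $i=1$ to $D''$. With $\Theta=Cm\varepsilon_2^2$, expression (11) is at most
$$\mathbb E\exp\Big(\Theta\sum_{b,b'}O_{bb'}^2\Big)\cdot\mathbb E\exp(\Theta Q/d)-1.$$
Hoeffding's bounds for sampling without replacement [20] give $\Pr(|O_{11}|>u)\le2e^{-2du^2}$. By Jensen's inequality, the first factor is at most
$$\mathbb Ee^{\Theta t^2O_{11}^2}=1+O(\Theta t^2/d).$$
The count $Q$ is the intersection size of two independent uniform sets of size at most $sN$, in a population of at least $n/2$. Comparison with sampling with replacement [20] bounds the second factor by
$$\exp\big(2s^2N^2(e^{\Theta/d}-1)/n\big)\le\exp(4N^2\Theta/d).$$
Both factors tend to 1. Given $x$, the data are therefore within $o(1)$ of model (2), and pointwise success applies.

*Reading off the indices.* Suppose that (4) holds. Let $u_b\in\mathbb R^N$ have entries $\langle\hat x,R_{b,j}\rangle/\tau$, and let $\mathbf 1_{j}$ denote a coordinate vector. Bessel's inequality gives
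$$\sum_b\|u_b-\mathbf 1_{j_b}\|^2\le(1-\delta)^2t.$$
Thus at least $\delta t$ blocks have $\|u_b-\mathbf 1_{j_b}\|^2\le1-\delta$. In each such block, $u_{b,j_b}\ge\delta/2$ and $\|u_b\|\le2$. This leaves at most $16/\delta^2$ candidates for $j_b$.

Guess $|\mathcal I|$ before running the decoder. Then guess $\lceil\delta t\rceil$ such blocks and one candidate in each. All guesses are correct with probability at least $(m+1)^{-1}(32/\delta^2)^{-t}=n^{-O(1)}$. □

### E. Proof of Theorem 2

Choose
$$t=\Big\lfloor\frac{\min\{\gamma^2,\ln n\}}L\Big\rfloor,\quad r=\big\lfloor\sqrt{t/L}\big\rfloor,\quad k'=\Big\lfloor\frac{\ln n}{L^2}\Big\rfloor,\quad k=rk',\quad N=q^{k'}.$$
Since $\gamma\ge L^4$, we have $(1-o(1))L\ln n\le k\le\ln^2n$. Hence $\ln q=O(L)$ and $\ln N=O(\ln n/L)$. Also $\tau^2\ge L$, so (9) holds.

Because $r^2=o(t)$ and $t=o(\gamma^2)$,
$$\varepsilon_1=e^{-(2\pi^2-o(1))\gamma^2}.$$
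In case (c), $\ln N=o(\gamma^2)$, so the same estimate holds for $\varepsilon_2$. Each hypothesis of the theorem now implies the numerical condition in the corresponding part of Lemma 3.

Suppose that a decoder exists. Given a circular LWE instance, guess $\sum_i\|e_i\|^2$ and run Lemma 3 on samples from Lemma 1. The total sampling error is $n^{O(1)}e^{-k}=n^{-\omega(1)}$.

With probability $n^{-O(1)}$, we obtain $\lceil\delta t\rceil\ge r$ of the shares (6), and interpolation gives $\zeta$. Since $n^{O(1)}=2^{o(k)}$, this contradicts Assumption 2. When $\gamma^2\ge\delta\ln n$, we have $k=(\ln n)^{3/2-o(1)}$, which gives the attack cost stated after the theorem. □

### F. Proof of Theorem 3

Take $r=t=\lfloor L^2\rfloor$, $N=\lfloor n^{1/3}\rfloor$ and $k=\lfloor\sqrt L\ln n\rfloor$. Let $\Lambda'$ be $\epsilon^{-2}$ or $m/s$, according to the case. Then $\tau^2\ge t+\ln\Lambda'$, so (9) holds and
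$$t^2\varepsilon_1^2\Lambda'\le t^2\,36^t\,e^{-4\pi^2t}\to0.$$
By Lemma 3, a decoder would find $\lceil\delta t\rceil$ hidden indices with probability $n^{-O(1)}$ from $[t]$-samples alone. We rule this out by a lossy-matrix argument of the kind used in [8], [21].

Choose the hidden indices uniformly, and let $\iota\in\{0,1\}^{tN}$ be their indicator. Put $\alpha^2=k/q^2$ and $\sigma_0^2=\sigma^2/2$, so that $4t\alpha^2\le\sigma_0^2$ for large $n$.

Take independent $E\sim\mathcal N(0,2\alpha^2I)$ and $e'\sim\mathcal N(0,\sigma_0^2-2t\alpha^2)$. Then $\xi=e'-\langle E,\iota\rangle$ has variance $\sigma_0^2$, and
$$\mathrm{Cov}(E\mid\xi)=2\alpha^2I-4\alpha^4\iota\iota^\top/\sigma_0^2\succeq\alpha^2I.$$
We can therefore write $E=E_0+E_1$, where $E_0\sim\mathcal N(0,\alpha^2I)$ is independent of $(E_1,\xi)$.

Given $V\in\mathbb T^{tN}$, draw $(E_1,\xi)$ and output $U=V+E_1$ together with $\langle U,\iota\rangle+\xi$. If $V$ is uniform, this is a $[t]$-sample.

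Suppose instead that $V=M\zeta/q+E_0$, with one uniform matrix $M\in\mathbb Z_q^{tN\times k}$ and a fresh key $\zeta$ for each sample. The output is then
$$\big(M\zeta/q+E,\ \langle M^\top\iota,\zeta\rangle/q+e'\big).$$
Given $M$, its law depends on $\iota$ only through $M^\top\iota$, which takes at most $q^k$ values. Any procedure then names $\lceil\delta t\rceil$ correct indices with probability at most
$$q^kN^{-\delta t}=n^{-\omega(1)},$$
because $k\ln q=O(L^{3/2}\ln n)$.

The reduction knows $\iota$ and can check the answer, so it distinguishes the two cases with advantage $n^{-O(1)}$. A hybrid argument over the $m$ samples gives an LWE distinguisher of size $2^{o(k)}$ and advantage $2^{-o(k)}$. This contradicts Assumption 1. □
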